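# Uniform Glivenko–Cantelli Classes under Limited Independence: Optimal Rate at the Optimal Scale

Claude

*Autonomous unpublished manuscript*

Let $\mathcal F$ be a suitably measurable class of functions with values in $[0,1]$ whose fat-shattering dimension at scale $\gamma$ is at most $d$, where $d\ge1$. We show that, for an absolute constant $K$, the empirical measures of every $Kd$-wise independent sequence approximate their means uniformly over $\mathcal F$ to within $\gamma+K\sqrt{d/n}$. The bound holds in $L^d$, for the supremum over all sample sizes from $n$ on, and the observations need not have the same law. The scale $\gamma$ is best possible. So are the rate and the order of independence, up to absolute constants. This strengthens the uniform strong law of Dudley, Giné and Zinn, and the recent optimal bound of Alon, Hanneke, Moran and Waknine for i.i.d. samples.

**KEY WORDS:** Uniform laws of large numbers; fat-shattering dimension; $k$-wise independence; partial concept classes.

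## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be random elements of a measurable space $(X,\mathcal A)$, with laws $Q_1,Q_2,\dots$. They are *$k$-wise independent* if any $k$ or fewer of them are independent. Put
$$P_n:=\frac1n\sum_{i\le n}\delta_{X_i},\qquad \bar Q_n:=\frac1n\sum_{i\le n}Q_i .$$
For a class $\mathcal F$ of measurable functions and a signed measure $\nu$, write $\nu f:=\int f\,d\nu$ and $\|\nu\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\nu f|$. The $L^p$ norm of a random variable is written $\|\cdot\|_p$.

Suppose for the moment that the $X_i$ are i.i.d. with law $P$. Then $\mathcal F$ is a *weak uniform Glivenko–Cantelli class* if $\|P_n-P\|_{\mathcal F}\to0$ in probability, uniformly in $P$. It is a *strong* one if the same is true of $\sup_{m\ge n}\|P_m-P\|_{\mathcal F}$. Such a class becomes uniformly bounded when a suitable constant is subtracted from each member, so we take all functions to have values in $[0,1]$.

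Let $H_{n,\infty}(\varepsilon,\mathcal F)$ be the supremum, over $x_1,\dots,x_n$, of the logarithm of the $\varepsilon$-covering number of $\mathcal F$ for the distance $\max_i|f(x_i)-g(x_i)|$. Dudley, Giné and Zinn (Ref. 9, Theorem 6) proved, for image admissible Suslin classes, that the weak and strong properties are both equivalent to
$$H_{n,\infty}(\varepsilon,\mathcal F)/n\to0\quad\text{for every }\varepsilon>0 .$$
Their Theorem 7 extends the strong law to independent observations with different laws.

Quantitative versions use a dimension due to Kearns and Schapire.$^{(14)}$

**Definition.** Let $\gamma\ge0$. The class $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_N$ if there are reals $u_1,\dots,u_N$ such that for each $I\subset\{1,\dots,N\}$ some $f\in\mathcal F$ satisfies $f(x_i)>u_i+\gamma$ for $i\in I$ and $f(x_i)\le u_i$ for $i\notin I$. The supremum of such $N$ is the *fat-shattering dimension* $\operatorname{fat}_\gamma(\mathcal F)$.

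The usual definition has $\ge$ in place of $>$. That can only increase the dimension, so our upper bounds hold for it too.

Alon, Ben-David, Cesa-Bianchi and Haussler$^{(3)}$ showed that the entropy condition holds exactly when this dimension is finite at all positive scales. Later work asked what a bound $\operatorname{fat}_\gamma(\mathcal F)\le d$ at a single scale gives for i.i.d. samples. Bartlett and Long$^{(6)}$ obtained limiting error $2\gamma$. Colomboni, Esposito and Paudice,$^{(7)}$ using estimates of Rudelson and Vershynin,$^{(18)}$ obtained $C\gamma+C\sqrt{d/n}$. Aiyer, Mansour, Moran, Shao and Waknine$^{(2)}$ reached the limiting error $\gamma$, with logarithmic losses in the rate. Finally Alon, Hanneke, Moran and Waknine$^{(5)}$ proved the optimal bound $\gamma+C\sqrt{d/n}$. Zou$^{(23)}$ has a related bound for partial concept classes.

For dependent observations, Adams and Nobel$^{(1)}$ treat ergodic processes, without a rate. Limited independence is classical for a single sum (see Ref. 21), and Goodrich and Ramos$^{(10)}$ used it to sample finite set systems. For $k$-wise independent observations with a common law, averaging the bound of Ref. 5 over subsamples of size $k$ gives the mean error $\gamma+C\sqrt{d/k}$. This does not improve as $n$ grows.

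Our main result (Theorem 2) is that an order of independence proportional to $d$ gives the full bound. If $\mathcal F$ is image admissible Suslin, $0\le\gamma<1$, $d\ge\max(1,\operatorname{fat}_\gamma(\mathcal F))$ is an integer, and the $X_i$ are $Kd$-wise independent with arbitrary laws, then
$$\Big\|\sup_{m\ge n}\big(\|P_m-\bar Q_m\|_{\mathcal F}-\gamma\big)^+\Big\|_d\le K(1-\gamma)\sqrt{d/n},\qquad n=1,2,\dots\tag{1}$$
Here $K$ is an absolute constant. Our value is very large, and we do not determine the best one. Corollary 1 contains the upper bound in the main theorem of Ref. 5, and Corollary 2 puts (1) in the form of the Dudley–Giné–Zinn theorem. Two examples show that the scale, the rate and the order of independence are optimal, the last two up to constants.

The main obstacle is the following. The exact scale is reached through partial concept classes,$^{(4,17)}$ as in Refs. 2 and 5. For dimension $d$, approximating such a class to accuracy $\varepsilon$ can require $N=(1/\varepsilon)^{cd\log(1/\varepsilon)}$ functions (Ref. 5, Theorem 2.4). Under $k$-wise independence, moment bounds for a maximum of $N$ sums lose a factor $N^{1/k}$. For fixed $k$ this exceeds every power of $1/\varepsilon$, so chaining over such covers fails.

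We cover only the *plausible* concepts, which have nets of polynomial size (Section 2). Section 3 shows that a concept which nearly fits the sample is, with high probability, plausible. This allows us to improve an approximation using $O(d)$ sample points, replace the result by a member of a fixed net, and repeat. The dependence on the sample therefore does not accumulate from one step to the next. Section 4 returns to classes of functions.

## 2. PARTIAL CONCEPT CLASSES

In Sections 2 and 3, "measurable" means universally measurable. This property is preserved by sections, by composition with measurable maps, and by integrating out a variable.

Let $Z$ be a measurable space and $Y:=Z\times\{+,-\}$. A *labeling* of $(x_1,\dots,x_N)\in Z^N$ is a tuple $((x_i,\sigma_i))_{i\le N}\in Y^N$. A *subtuple* consists of the entries at some set of positions.

A *partial concept* is a set $S\subset Y$ containing at most one of $(x,+)$ and $(x,-)$ for each $x$. A *total concept* is a measurable set containing exactly one of them for each $x$. An example is $H_0:=Z\times\{+\}$.

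Fix a nonempty class $\mathcal S$ of partial concepts and an integer $d\ge1$. We write $z\subset S$ if all entries of the tuple $z$ belong to $S$, and call $z$ *realizable* if $z\subset S$ for some $S\in\mathcal S$. Throughout Sections 2 and 3 we assume:

* for each $N$, the realizable tuples form a measurable subset of $Y^N$;
* no $d+1$ points of $Z$ have all their labelings realizable.

We use two classical facts. Let $V\subset\{+,-\}^N$ have Vapnik–Červonenkis (VC) dimension at most $v$, meaning that its projection on any $v+1$ coordinates is not onto. First, $|V|\le(eN/v)^v$ if $1\le v\le N$ (Sauer$^{(19)}$). Second, the graph joining those elements of $V$ that differ in exactly one coordinate has an orientation with all out-degrees at most $v$ (Haussler, Littlestone and Warmuth;$^{(12)}$ see also Ref. 11).

**Definitions.** Let $s:=32d$. A tuple in $Y^s$ is *bad* if every $S\in\mathcal S$ misses at least $4d$ of its entries. A tuple of any length is *admissible* if it has no bad subtuple.

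Admissibility is a measurable condition, invariant under permutations. Realizable tuples are admissible.

**Proposition 1.** For any $x\in Z^N$, the set $V(x)\subset\{+,-\}^N$ of admissible labelings of $x$ has VC dimension less than $s$.

*Proof.* A labeling of $s$ points which is not bad becomes realizable when some $4d$ positions are deleted. By Sauer's bound, the number of such labelings is at most
$$\binom{32d}{4d}2^{4d}(32e)^d\le(16e)^{4d}(32e)^d<2^{31d}.$$
So any $s$ points have a bad labeling, and no admissible labeling extends it. □

The next statement is a form of the one-inclusion prediction bound of Ref. 12.

**Proposition 2.** To each finite tuple $y$ in $Y$ one can assign a total concept $h(y)$, with $1_{h(y)}(\cdot)$ jointly measurable, so that the following holds. If $y$ has independent entries, and $m\ge1$ of them have law $\alpha$, then
$$E\big[\alpha(Y\setminus h(y))\,1\{y\text{ is admissible}\}\big]\le 2s/m .$$

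*Proof.* For every $V\subset\{+,-\}^N$ of VC dimension less than $s$, choose an orientation as above. Average these choices over permutations of the coordinates. This gives weights $p_V(v,i)\ge0$, unchanged when $V$, $v$ and $i$ are permuted together, with $\sum_ip_V(v,i)\le s$. Also $p_V(v,i)+p_V(v',i)=1$ whenever $v,v'\in V$ differ only at $i$.

Given $y\in Y^{N-1}$ and $x\in Z$, consider the two tuples $(y,(x,\pm))$. Let $V$ be the set of admissible labelings of their underlying points. If exactly one of the two is admissible, put its last entry in $h(y)$. If both are, choose the one with the smaller weight $p_V(\cdot,N)$. In case of a tie, or if neither is admissible, choose $(x,+)$. This rule is measurable.

For $\bar y\in Y^N$ define numbers $c_i(\bar y)$ as follows. If $\bar y$ is admissible, with label vector $v$, let $c_i:=2p_V(v,i)$. Otherwise let $c_i:=1$ if position $i$ belongs to every bad subtuple, and $c_i:=0$ if not. In both cases $\sum_ic_i\le2s$.

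If $y$ is admissible and $y_N\notin h(y)$, then $c_N(y,y_N)\ge1$. Now take $y_N$ independent of $y$, with law $\alpha$. The $m+1$ positions with law $\alpha$ have the same value of $Ec_i$. Hence $Ec_N\le2s/(m+1)$. □

Fix a law $\pi$ on $Z$, and let $\lambda$ be the product of $\pi$ with counting measure on $\{+,-\}$. For a total concept $H$, the restriction $\lambda_H$ of $\lambda$ to $H$ is a probability measure. For two total concepts, $\lambda(H\setminus G)=\lambda(G\setminus H)$ is the $\pi$-measure of the set where they disagree, and so is a pseudometric.

Let $A:=10^4$. For $0<\varepsilon\le1/A$ put $m(\varepsilon):=\lfloor 2s/(A\varepsilon)\rfloor$. Then
$$m(\varepsilon)\ge2s,\qquad s/m(\varepsilon)\le A\varepsilon .$$

**Definition.** Let $H$ be a total concept and $z$ a tuple. The pair $(H,z)$ is *$\varepsilon$-plausible* if
$$\lambda_H^{m(\varepsilon)}\{y:(y,z)\text{ is admissible}\}\ge\tfrac12 .$$
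When $z$ is empty we say that $H$ is $\varepsilon$-plausible.

Plausible concepts have small nets. The argument follows the proof by Kupavskii and Zhivotovskiy$^{(16)}$ of Haussler's packing bound.$^{(11)}$

**Proposition 3.** For $0<\varepsilon\le1/A$ there is a set $\mathcal N(\varepsilon)$ of at most $\varepsilon^{-s}$ total concepts, containing $H_0$, such that each $\varepsilon$-plausible $H$ satisfies $\lambda(H\setminus G)\le16A\varepsilon$ for some $G\in\mathcal N(\varepsilon)$.

*Proof.* Let $m:=m(\varepsilon)$. Let $G_1,\dots,G_N$ be $\varepsilon$-plausible, at mutual distances greater than $16A\varepsilon$. Draw $x$ from $\pi^m$ and let $y^{(i)}$ be its labeling by $G_i$.

By Proposition 2 and Markov's inequality, with probability at least $1/4$ the tuple $y^{(i)}$ is admissible and $\lambda(G_i\setminus h(y^{(i)}))\le8A\varepsilon$. The values of $i$ for which this happens give distinct admissible labelings, by the triangle inequality. So Proposition 1 and Sauer's bound give
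$$N\le4(em/s)^s\le4(2e/A)^s\varepsilon^{-s}\le\varepsilon^{-s}-1 .$$
Take a maximal such family and adjoin $H_0$. □

## 3. SAMPLES WITH LIMITED INDEPENDENCE

Suppose now that $Z$ is partitioned into measurable sets $Z_1,\dots,Z_n$. Points of $Z_i\times\{+,-\}$ are said to have *tag* $i$. A tuple is *degenerate* if two of its entries have the same tag. Let $\pi_i$ be a law on $Z_i$, and take $\pi:=n^{-1}\sum_i\pi_i$.

The sample is $Y_1,\dots,Y_{2n}$. For $i\le n$, $Y_i$ takes values in $Z_i\times\{+\}$ and $Y_{n+i}$ in $Z_i\times\{-\}$, and the first coordinate of each has law $\pi_i$. Let $\Lambda_j$ be the law of $Y_j$. Then $\lambda=n^{-1}\sum_j\Lambda_j$. Put
$$\mu:=\frac1n\sum_{j\le2n}\delta_{Y_j},\qquad \xi:=\mu-\lambda .$$
Both $\mu$ and $\lambda$ have total mass 2, and $\mu(H_0)=1$. Powers of measures are product measures.

A *polynomial of degree $k$* is a finite sum of bounded measurable functions, each depending on at most $k$ of the $Y_j$. Let $E_0$ denote expectation when the $Y_j$ are independent. Under $k$-wise independence, such a polynomial $\Psi$ has mean $E_0\Psi$.

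We fix
$$B:=100A,\quad r:=200B^2s,\quad q:=40r,\quad \rho:=\sqrt{d/n},\quad \tau:=\rho^{q/8-2s}.$$
The integers $s,r,q$ are absolute multiples of $d$. The phrase "$\rho$ is small" means that $\rho$ is below a suitable absolute constant.

For $\kappa>0$, call a measurable $g:Y^a\to[0,\infty)$ *$\kappa$-spread* if it has two properties. It vanishes on degenerate tuples. And whenever $l$ of its arguments are fixed, $0\le l\le a$, its integral over the others with respect to $\lambda^{a-l}$ is at most $\kappa^l$. Conditions of this kind appear in the polynomial inequalities of Kim and Vu$^{(15)}$ and in Talagrand's spread measures.$^{(22)}$

**Proposition 4.** If $g$ is $\kappa$-spread on $Y^a$, $a\ge1$, $p\ge2$ is even, and $\kappa ap\le n$, then
$$E_0(\xi^ag)^p\le(30\kappa ap/n)^{ap/2}.$$

*Proof.* Let $N:=ap$. The moment equals
$$n^{-N}\sum_{j_1,\dots,j_N}E_0\int g^{\otimes p}\,d\bigotimes_{l\le N}\big(\delta_{Y_{j_l}}-\Lambda_{j_l}\big).$$
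Group the terms by the partition of the $N$ positions according to equal values of $j_l$. A term vanishes if some block is a singleton, by centering. It also vanishes if a block contains two arguments of the same copy of $g$, since these have the same tag.

Consider any remaining partition. It has $v\le N/2$ blocks. Replace each difference of measures by the corresponding sum and factor the expectation over the blocks. Then drop the requirement that different blocks have different values of $j$. The contribution of the partition is at most
$$2^Nn^{v-N}\int g^{\otimes p}\,d\bigotimes_I\Gamma_I,\qquad \Gamma_I:=\frac1n\sum_jE_0\Big(\frac{\delta_{Y_j}+\Lambda_j}2\Big)^{|I|},$$
where $I$ runs over the blocks. Every one-dimensional marginal of $\Gamma_I$ is $\lambda$.

Remove the copies of $g$ one at a time, from the last to the first. When a copy is reached, the variables of all later copies have been integrated out. Each block that begins in the current copy is thus reduced to one variable, with measure $\lambda$. Integrating these variables bounds the copy by $\kappa^l$, where $l$ is the number of its other arguments. Altogether the integral is at most $\kappa^{N-v}$.

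There are at most $v^N/v!\le e^vN^{N-v}$ partitions with $v$ blocks. So the moment is at most
$$2^N\sum_{1\le v\le N/2}e^v(\kappa N/n)^{N-v}\le(2e)^N(\kappa N/n)^{N/2},$$
and $(2e)^2<30$. □

Taking $a=1$, $g=1_V/v$ and $\kappa=1/v$ gives
$$E_0\,\xi(V)^q\le(30qv/n)^{q/2}\qquad\text{if }\lambda(V)\le v\text{ and }v\ge q/n.\tag{2}$$

The next proposition is the central step. Plausibility concerns $m(\varepsilon)$ independent points, which may be far more than the order of independence of the sample. Nevertheless its failure is detected by a polynomial of degree $O(d)$.

**Proposition 5.** Let $\rho$ be small and $\rho\le\varepsilon\le1/A$. Suppose that $(H,z)$ is not $\varepsilon$-plausible. Then there is a polynomial $\Psi\ge0$ of degree $q+s$, with $E_0\Psi\le\tau$, such that $\Psi\ge1$ whenever some $S\in\mathcal S$ satisfies
$$z\subset S,\qquad \mu(H\setminus S)\le\varepsilon.\tag{3}$$
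If $H$ and $z$ depend measurably on a parameter, then the terms of $\Psi$ can be taken jointly measurable and bounded uniformly in the parameter.

*Proof.* We first construct a spread function. Let $m:=m(\varepsilon)$. Let $R$ be the set of nondegenerate tuples in $H^s$ of which every $S\in\mathcal S$ containing $z$ misses at least $2d$ entries. This set is measurable and symmetric.

Draw $y$ from $\lambda_H^m$. Its tags are independent and uniform. The expected number of entries that repeat an earlier tag is at most
$$\frac{m^2}{2n}\le\frac{2s^2}{A^2\rho^2n}\le\frac d2 .$$
So with probability at least $1/4$ there are at most $2d$ such entries and $(y,z)$ has a bad subtuple.

On this event, each $S$ containing $z$ misses at least $4d$ entries of the bad subtuple, and all of these come from $y$. Discard from the subtuple the entries of $z$ and the entries of $y$ that repeat an earlier tag. Restore its length to $s$ with other entries of $y$ that do not repeat an earlier tag. This is possible since $m\ge2s$, and the result lies in $R$.

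Let $M(y)$ count the $s$-element sets of positions of $y$ that carry a tuple in $R$. We have shown that $\beta:=\lambda_H^m\{M\ge1\}\ge1/4$. Define $w:=0$ off $R$, and
$$w(x):=\beta^{-1}\binom ms\int\frac{\lambda_H^{m-s}(dy')}{M(x,y')},\qquad x\in R .$$
For $u\in Y^l$ let $w_l(u):=\int w(u,\cdot)\,d\lambda^{s-l}$. By symmetry, $w_0=1$.

Fix the first $l$ entries of an $m$-tuple $y$ to be $u$. Among the $\binom{m-l}{s-l}$ sets of $s$ positions containing the first $l$, at most $M(y)$ carry a tuple in $R$. By symmetry in the other $m-l$ entries,
$$w_l(u)\le4\binom ms\Big/\binom{m-l}{s-l}\le4(em/s)^l .$$
Here we used $s(s-1)\cdots(s-l+1)\ge(s/e)^l$. Put $\eta:=1/300$ and $\kappa:=\eta/\varepsilon$. Since $4em/s\le\kappa$, we have $w_l\le\kappa^l$ for $0\le l\le s$. Hence, for $a\ge1$, $a+b\le s$ and $u\in Y^b$, the function
$$g_{a,u}:=\kappa^{-b}w_{a+b}(\cdot,u)$$
is $\kappa$-spread on $Y^a$.

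Next we define $\Psi$. Let $p(a):=2\lfloor q/(2a)\rfloor$, so that $q/2\le ap(a)\le q$. Put
$$T_{a,b}:=\int\big(\eta^{-a}\xi^ag_{a,u}\big)^{p(a)}\mu^b(du),\qquad \Psi:=\rho^{-s}\sum_{a\ge1,\ b\ge0,\ a+b\le s}T_{a,b}.$$
This is a nonnegative polynomial of degree $q+s$. The assertion about parameters follows from the formulas.

To bound its mean, let $u=(Y_{j_1},\dots,Y_{j_b})$. The function $g_{a,u}$ vanishes whenever an argument shares a tag with an entry of $u$. So $\xi^ag_{a,u}$ is unchanged if $Y_{j_1},\dots,Y_{j_b}$ are replaced, in $\xi$ only, by independent copies. We may therefore apply Proposition 4 with $u$ fixed. For small $\rho$,
$$\frac{30\kappa q}{n\eta^2}\le9000\,\frac qd\,\rho\le\rho^{1/2}.$$
Thus $E_0T_{a,b}\le2^s\rho^{q/8}$, and $E_0\Psi\le s^22^s\rho^{q/8-s}\le\tau$.

Finally, suppose that $\Psi<1$ and that $S$ satisfies (3). Let $\nu$ be the restriction of $\mu$ to $H\setminus S$. We claim that
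$$|(\xi^a\otimes\nu^b)w_{a+b}|\le2\eta^{a+b}\qquad(a,b\ge0,\ a+b\le s).\tag{4}$$
For $a=0$ the left side is at most $(\kappa\varepsilon)^b=\eta^b$. For $a\ge1$, use $|t|\le1+t^{p(a)}$ and $\nu\le\mu$ to bound it by $\kappa^b\eta^a(\varepsilon^b+T_{a,b})$. Since $T_{a,b}<\rho^s\le\varepsilon^b$, the claim follows.

Consider the following polynomial in one complex variable:
$$\Phi(t):=\big(\lambda+t(\xi-\nu)\big)^sw=\big((1-t)\lambda+t(\mu-\nu)\big)^sw .$$
We have $\Phi(0)=1$. On $H$, the measure $\mu-\nu$ is carried by $S$, while every tuple in $R$ has at least $2d$ entries outside $S$. So in the second expression all terms with fewer than $2d$ factors $\lambda$ vanish. Hence $(1-t)^{2d}$ divides $\Phi$. The maximum principle, applied to the quotient, gives
$$\max_{|t|=3}|\Phi(t)|\ge2^{2d}.$$
On the other hand, the first expression and (4) give, for $|t|=3$,
$$|\Phi(t)|\le2(1+6\eta)^s=2(1.02)^{32d}<2\cdot2^d\le2^{2d}.$$
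This is a contradiction. □

**Theorem 1.** There is an absolute constant $K_1$ such that, in the setting of this section, if $Y_1,\dots,Y_{2n}$ are $(q+s+2r)$-wise independent, then
$$\Delta:=\sup_{S\in\mathcal S}(\mu(S)-1)^+\quad\text{satisfies}\quad\|\Delta\|_d\le K_1\sqrt{d/n}.$$

*Proof.* Since $\Delta\le1$, we may assume that $\rho$ is small. Let $\varepsilon_\ell:=2^{-\ell}$, and let $L$ be the least integer with $\varepsilon_L<B\rho$. Put $\mathcal N_0:=\{H_0\}$ and $\mathcal N_{\ell+1}:=\mathcal N(\varepsilon_\ell/B)$ for $0\le\ell<L$. These sets are not random. Both $\mathcal N_\ell$ and $\mathcal N_{\ell+1}$ have at most $(B/\varepsilon_\ell)^s\le\rho^{-s}$ members.

*Step 1: the chaining sum.* Let
$$D:=\sum_{\ell<L}\max\big\{|\xi(G)-\xi(H)|:\ H\in\mathcal N_\ell,\ G\in\mathcal N_{\ell+1},\ \lambda(H\setminus G)\le B\varepsilon_\ell\big\}.$$
Apply (2) to $G\setminus H$ and $H\setminus G$. Since $2s/q\le1/4$,
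$$\|D\|_q\le\sum_{\ell<L}(B/\varepsilon_\ell)^{1/4}\cdot2(30qB\varepsilon_\ell/n)^{1/2}\le C\rho,\tag{5}$$
with $C$ absolute. We will find an event $\Omega_0$ with $\Pr(\Omega_0^c)\le\rho^d$ on which $\Delta\le D+B\rho$. Then $\|\Delta\|_d\le(C+B+1)\rho$, as required.

*Step 2: the event $\Omega_0$.* Fix $\ell<L$ and $H\in\mathcal N_\ell$, and write $\varepsilon:=\varepsilon_\ell$. Let $m:=m(2\varepsilon)$ if $2\varepsilon\le1/A$, and $m:=0$ otherwise. For a triple $\theta=(y,z,z')\in Y^m\times Y^r\times Y^r$ put
$$H':=h(y,z),\qquad G:=(H\cap H')\cup\big((H\triangle H')\cap h(z')\big).$$
The total concept $G$ is the majority vote of $H$, $H'$ and $h(z')$, as in Schapire's boosting construction.$^{(20)}$ Let $G'$ be the member of $\mathcal N_{\ell+1}$ nearest to $G$, with ties broken by a fixed order.

Call $\theta$ *regular* for the sample if the following hold.

(i) Each set $V$ among $H\triangle H'$, $H\setminus G$, $G\setminus H$, $G\setminus G'$ that has $\lambda(V)\le B\varepsilon$ satisfies $|\xi(V)|\le\varepsilon/(10B)$.

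(ii) If $m>0$ and some $S\in\mathcal S$ containing $z$ has $\mu(H\setminus S)\le\varepsilon$, then $(H,z)$ is $2\varepsilon$-plausible.

(iii) If some $S\in\mathcal S$ has $\mu(G\setminus S)\le\varepsilon/(2B)$, then $G$ is $(\varepsilon/B)$-plausible.

For fixed $\theta$, let $\Psi_\theta$ be the sum of the following polynomials, at most six in number:

* $(20B\,\xi(V)/\varepsilon)^q$, for each $V$ in (i) with $\lambda(V)\le B\varepsilon$;
* the polynomial of Proposition 5 for $(H,z)$ at scale $2\varepsilon$, if $m>0$ and this pair is not $2\varepsilon$-plausible;
* the polynomial of Proposition 5 for $G$ and the empty tuple at scale $\varepsilon/B$, if $G$ is not $(\varepsilon/B)$-plausible.

By (2), each polynomial of the first kind has $E_0$-mean at most $(12000B^3q/(n\varepsilon))^{q/2}\le\rho^{q/4}\le\tau$. Thus $E_0\Psi_\theta\le6\tau$.

Changing at most $2r$ sample points changes the $\mu$-measure of any set by at most $2r/n\le\rho/20\le\varepsilon/(20B)$. So if $\theta$ is not regular for a sample, then $\Psi_\theta\ge1$ at every sample obtained from it by such a change.

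Now fix $y$ and indices $j_1,\dots,j_{2r}$, and take $(z,z')=(Y_{j_1},\dots,Y_{j_{2r}})$. Let $\tilde Y$ be the sample in which the variables with these indices are replaced by fresh independent variables with the same laws. Then
$$\Pr\{\theta\text{ is not regular}\}\le E\,\Psi_\theta(\tilde Y).$$
Each term of $\Psi_\theta(\tilde Y)$ involves at most $q+s+2r$ of the original variables. The expectation can therefore be computed under full independence. In that case $\theta$ is independent of $\tilde Y$, so the expectation is at most $6\tau$. Summing over the indices and integrating over $y$ gives
$$E\,(\lambda_H^m\otimes\mu^{2r})\{\theta\text{ not regular}\}\le6\cdot4^r\tau .$$

Let $\Omega_0$ be the event that
$$(\lambda_H^m\otimes\mu^{2r})\{\theta\text{ not regular}\}\le\rho^{2r+1}\qquad\text{for all }\ell<L,\ H\in\mathcal N_\ell.\tag{6}$$
For small $\rho$ we have $L\le1/\rho$ and $6\cdot4^r\le\rho^{-r}$. By Markov's inequality,
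$$\Pr(\Omega_0^c)\le L\rho^{-s}\cdot6\cdot4^r\tau\rho^{-2r-1}\le\rho^{2r-3s-2}\le\rho^d .$$

*Step 3: the approximations.* Fix a sample in $\Omega_0$ and $S\in\mathcal S$. We must show that $\mu(S)\le1+D+B\rho$, so we may assume $\mu(S)\ge1+D$. Starting from $H_0$, we construct $H_\ell\in\mathcal N_\ell$ with
$$\mu(S\setminus H_\ell)\le\varepsilon_\ell\quad(\ell\le L),\qquad \lambda(H_\ell\setminus H_{\ell+1})\le B\varepsilon_\ell\quad(\ell<L).\tag{7}$$
The first inequality holds for $\ell=0$. As long as the construction continues, telescoping from $\xi(H_0)=0$ gives $\mu(H_\ell)=1+\xi(H_\ell)\le1+D$. At $\ell=L$ this yields $\mu(S)\le1+D+\varepsilon_L$, which is what we need.

Suppose $H:=H_\ell$ has been constructed, with $\ell<L$, and use the notation of Step 2. Since $\mu(H)\le1+D\le\mu(S)$,
$$\mu(H\setminus S)\le\mu(S\setminus H)\le\varepsilon.\tag{8}$$

We choose $\theta$ at random. Let $\alpha$ be the probability measure proportional to $\mu|_{S\setminus H}+\varepsilon\mu|_S$. Draw $y$ from $\lambda_H^m$ and, independently, $z$ from $\alpha^r$. Given these, let $\alpha'$ be the probability measure proportional to $\mu|_{S\cap(H\triangle H')}+\varepsilon\mu|_S$, and draw $z'$ from $(\alpha')^r$.

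Since $\mu(S)\ge1$, both $\alpha$ and $\alpha'$ are at most $2\mu/\varepsilon\le\mu/\rho$. By (6), $\theta$ is regular with probability at least $1-\rho\ge0.99$.

The tuples $z$ and $z'$ lie in $S$, so each is admissible. If $m>0$, then (ii) and (8) show that $(H,z)$ is $2\varepsilon$-plausible with probability at least $0.99$. Thus, whether or not $m=0$, the tuple $(y,z)$ is admissible with probability at least $0.49$. Consider the three inequalities
$$\lambda(H\setminus H')\le40A\varepsilon,\qquad \alpha(Y\setminus H')\le20s/r,\qquad \alpha'(Y\setminus h(z'))\le20s/r.\tag{9}$$
For each of them, the probability that it fails while $(y,z)$ is admissible is at most $0.1$, by Proposition 2 and Markov's inequality. (If $m=0$, the first always holds, because $2A\varepsilon>1$.) Since $0.49>0.3+0.01$, some regular $\theta$ satisfies (9). Fix one.

We have $\lambda(H\triangle H')\le80A\varepsilon$, so (i) gives $\mu(H\triangle H')\le(80A+1)\varepsilon$. The measures that were normalized to give $\alpha$ and $\alpha'$ therefore have masses at most $3\varepsilon$ and $(80A+3)\varepsilon$. Every point of $S\setminus G$ lies in $(S\setminus H)\setminus H'$ or in $(S\cap(H\triangle H'))\setminus h(z')$. So by (9),
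$$\mu(S\setminus G)\le(80A+6)\,\varepsilon\cdot\frac{20s}r\le\frac{\varepsilon}{10B}.$$

Next, $\lambda(G\setminus H)=\lambda(H\setminus G)\le40A\varepsilon$. By (i),
$$\mu(G)-\mu(H)=\xi(G\setminus H)-\xi(H\setminus G)\le\frac{2\varepsilon}{10B}.$$
Using $\mu(H)\le\mu(S)$ again, we get
$$\mu(G\setminus S)=\mu(G)-\mu(S)+\mu(S\setminus G)\le\frac{3\varepsilon}{10B}.$$
By (iii), $G$ is $(\varepsilon/B)$-plausible. Proposition 3 then gives $\lambda(G\setminus G')\le16A\varepsilon/B=0.16\,\varepsilon$. A last use of (i) yields
$$\mu(S\setminus G')\le\mu(S\setminus G)+\mu(G\setminus G')\le0.16\,\varepsilon+\frac{2\varepsilon}{10B}\le\frac\varepsilon2 .$$
Also $\lambda(H\setminus G')\le(40A+0.16)\varepsilon\le B\varepsilon$. Thus $H_{\ell+1}:=G'$ satisfies (7). □

## 4. UNIFORM GLIVENKO–CANTELLI CLASSES

An image admissible Suslin class can be written as $\{f_t:t\in T\}$, where $T$ is a Suslin measurable space and $(x,t)\mapsto f_t(x)$ is jointly measurable. We use this only through the fact that projections along $T$ of jointly measurable sets are universally measurable (Ref. 8, Section 5.3). Probability spaces are taken to be complete.

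**Theorem 2.** There is an absolute integer constant $K$ with the following property. Let $\mathcal F$ be an image admissible Suslin class of functions from $X$ into $[0,1]$. Let $0\le\gamma<1$, and let $d\ge1$ be an integer with $\operatorname{fat}_\gamma(\mathcal F)\le d$. If $X_1,X_2,\dots$ are $Kd$-wise independent, with arbitrary laws, then for every $n$,
$$\Big\|\sup_{m\ge n}\big(\|P_m-\bar Q_m\|_{\mathcal F}-\gamma\big)^+\Big\|_d\le K(1-\gamma)\sqrt{d/n}.$$

*Proof.* Replacing $d$ by $4d$ and enlarging $K$, we may assume $d\ge4$. We take $K\ge(q+s+2r)/d$.

First fix $n$. Let $Z_i:=X\times[0,1-\gamma]\times\{i\}$ and $Z:=\bigcup_{i\le n}Z_i$. To $f\in\mathcal F$ attach the partial concept
$$S_f:=\{((x,u,i),+):f(x)>u+\gamma\}\cup\{((x,u,i),-):f(x)\le u\}.$$
The class $\mathcal S:=\{S_f:f\in\mathcal F\}$ satisfies both assumptions of Section 2. The first follows from the Suslin condition. The second follows from $\operatorname{fat}_\gamma(\mathcal F)\le d$.

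On a product extension of the probability space, take $X_i'$ with law $Q_i$ and $U_i,U_i'$ uniform on $[0,1-\gamma]$. Let these be independent of each other and of the original sequence. The variables
$$Y_i:=((X_i,U_i,i),+),\qquad Y_{n+i}:=((X_i',U_i',i),-)$$
are $Kd$-wise independent, so Theorem 1 applies to them. Let $E'$ denote integration over the added variables. For each $f\in\mathcal F$,
$$(1-\gamma)E'\mu(S_f)=P_n(f-\gamma)^++\bar Q_n(1-\gamma-f)^+\ge(P_n-\bar Q_n)f-\gamma+(1-\gamma).$$
Hence
$$\Big(\sup_{f\in\mathcal F}(P_n-\bar Q_n)f-\gamma\Big)^+\le(1-\gamma)E'\Delta .$$

The class $\{1-f:f\in\mathcal F\}$ has the same dimension. Indeed, shattering involves finitely many functions, and says that at each point their high values exceed their low values by more than $\gamma$. Applying the last display to both classes, and using Jensen's inequality and Theorem 1, we obtain
$$\big\|(\|P_n-\bar Q_n\|_{\mathcal F}-\gamma)^+\big\|_d\le2K_1(1-\gamma)\sqrt{d/n}.\tag{10}$$

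The supremum over $m$ is handled by the usual dyadic decomposition. For a finite set $I$ of indices let
$$W(I):=\frac1{1-\gamma}\Big(\Big\|\sum_{i\in I}(\delta_{X_i}-Q_i)\Big\|_{\mathcal F}-\gamma|I|\Big)^+.$$
Then $W$ is subadditive on disjoint sets. Applied to the variables indexed by $I$, (10) gives $\|W(I)\|_d\le2K_1\sqrt{d|I|}$.

Put $M_l:=\max_{m\le2^l}W(\{1,\dots,m\})$. Each such initial segment is a disjoint union of dyadic intervals, at most one of each length. There are $2^{l-i}$ dyadic intervals of length $2^i$ in $\{1,\dots,2^l\}$. Since $d\ge4$,
$$\|M_l\|_d\le\sum_{i=0}^l2^{(l-i)/4}\cdot2K_1\sqrt{d\,2^i}\le C\sqrt{d\,2^l},$$
with $C$ absolute. Finally,
$$\sup_{m\ge n}\frac{W(\{1,\dots,m\})}m\le\sum_{l:\,2^l\ge n}2^{1-l}M_l ,$$
and the right side has $L^d$ norm at most $7C\sqrt{d/n}$. □

Since $d$ may be any upper bound for the dimension, Theorem 2 also gives bounds at any confidence level.

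**Corollary 1.** Let $\mathcal F$ and $\gamma$ be as in Theorem 2. Let $\varepsilon>0$, $0<\beta<1$, and $d:=\max\{\operatorname{fat}_\gamma(\mathcal F),\lceil\log(1/\beta)\rceil\}$. If the $X_i$ are $Kd$-wise independent and $n\ge e^2K^2d/\varepsilon^2$, then
$$\Pr\Big\{\sup_{m\ge n}\|P_m-\bar Q_m\|_{\mathcal F}>\gamma+\varepsilon\Big\}\le\beta .$$

*Proof.* By Markov's inequality the probability is at most $(K\sqrt{d/n}/\varepsilon)^d\le e^{-d}$. □

The order of independence here depends neither on $\varepsilon$ nor on $n$. For i.i.d. observations and a single sample size, the corollary reduces, after rescaling, to the upper bound in the main theorem of Ref. 5.

We can now add to the equivalent conditions in Theorems 6 and 7 of Ref. 9.

**Corollary 2.** For an image admissible Suslin class $\mathcal F$ of functions with values in $[0,1]$, the following are equivalent:

(a) $\mathcal F$ is a weak uniform Glivenko–Cantelli class.

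(b) For each $\gamma\in(0,1)$ there is an integer $d\ge1$ with $H_{d,\infty}(\gamma/2,\mathcal F)<d\log2$.

(c) For each $\gamma\in(0,1)$ there is an integer $d\ge1$ such that (1) holds for every $Kd$-wise independent sequence.

Moreover, for each single $\gamma$, any $d$ satisfying the inequality in (b) has the property in (c).

*Proof.* Theorem 6 of Ref. 9, recalled in Section 1, shows that (a) implies (b). If $d$ points are $\gamma$-shattered, the $2^d$ functions involved are more than $\gamma$ apart in the maximum distance on these points. A ball of radius $\gamma/2$ contains at most one of them. So the inequality in (b) forces $\operatorname{fat}_\gamma(\mathcal F)<d$, and Theorem 2 gives (c). Applying (c) to i.i.d. sequences and letting $\gamma\downarrow0$ gives (a). □

We close with two examples, both built from standard constructions, which show that Theorem 2 is sharp.

**Example 1.** The scale and the rate cannot be improved, even for i.i.d. observations. Let $P$ be Lebesgue measure on $[0,1]$, and split $[0,1]$ into $2d$ intervals of equal length. Let $\mathcal F$ consist of the functions $(1-\gamma)1_C+\gamma1_J$, where $C$ is a union of some of the first $d$ intervals and $J$ is finite.

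If one such function exceeds another by more than $\gamma$ at $x$, then $x$ lies in the set $C$ of the first and not in that of the second. So the sets $C$ shatter every $\gamma$-shattered set, and $\operatorname{fat}_\gamma(\mathcal F)\le d$. Choosing $J$ to be the sample gives
$$E\|P_n-P\|_{\mathcal F}\ge\gamma+(1-\gamma)\frac d{2n}E|N-EN|,$$
where $N$ is binomial with parameters $n$ and $1/(2d)$.

For $n\ge d$, the variance of $N$ satisfies $\sigma^2\ge n/(4d)\ge1/4$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives $E|N-EN|\ge\sigma/\sqrt7$, and therefore
$$E\|P_n-P\|_{\mathcal F}\ge\gamma+\tfrac1{11}(1-\gamma)\sqrt{d/n}.$$

**Example 2.** The order of independence must grow linearly with $d$. Let $X$ be the disjoint union, over primes $p$, of the planes $\mathbb F_p^2$. Let $\mathcal F$ consist of the indicators of graphs of polynomials of degree less than $d$. Any $d$ points of such a graph determine it, so $\operatorname{fat}_\gamma(\mathcal F)\le d$ for all $0\le\gamma<1$.

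Given $n$, take a prime $p\ge\max(n,d)$ and a uniformly random polynomial $g$ over $\mathbb F_p$ of degree less than $d$. As in Joffe's construction,$^{(13)}$ the variables $X_i:=(i,g(i))$, $i\le n$, are $d$-wise independent by interpolation. The graph of $g$ has $P_n$-measure 1 and $\bar Q_n$-measure $1/p$, so
$$\|P_n-\bar Q_n\|_{\mathcal F}\ge1-1/p .$$
Thus under $d$-wise independence the error can be arbitrarily close to 1 at every sample size.

## REFERENCES

1. Adams, T. M., and Nobel, A. B. (2010). The gap dimension and uniform laws of large numbers for ergodic processes. arXiv:1007.2964.
2. Aiyer, S., Mansour, Y., Moran, S., Shao, H., and Waknine, T. (2026). Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684.
3. Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **44**, 615–631.
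4. Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2022). A theory of PAC learnability of partial concept classes. *Proc. 62nd IEEE Symp. Foundations of Computer Science*, 658–671.
5. Alon, N., Hanneke, S., Moran, S., and Waknine, T. (2026). Uniform convergence at optimal rate and scale. arXiv:2610.24336.
6. Bartlett, P. L., and Long, P. M. (1998). Prediction, learning, uniform convergence, and scale-sensitive dimensions. *J. Comput. System Sci.* **56**, 174–190.
7. Colomboni, R., Esposito, E., and Paudice, A. (2025). An improved uniform convergence bound with fat-shattering dimension. *Inform. Process. Lett.* **188**, 106539.
8. Dudley, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge University Press.
9. Dudley, R. M., Giné, E., and Zinn, J. (1991). Uniform and universal Glivenko–Cantelli classes. *J. Theor. Prob.* **4**, 485–510.
10. Goodrich, M. T., and Ramos, E. A. (1997). Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming. *Discrete Comput. Geom.* **18**, 397–420.
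11. Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69**, 217–232.
12. Haussler, D., Littlestone, N., and Warmuth, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* **115**, 248–292.
13. Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Ann. Prob.* **2**, 161–162.
14. Kearns, M. J., and Schapire, R. E. (1994). Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci.* **48**, 464–497.
15. Kim, J. H., and Vu, V. H. (2000). Concentration of multivariate polynomials and its applications. *Combinatorica* **20**, 417–434.
16. Kupavskii, A., and Zhivotovskiy, N. (2020). When are epsilon-nets small? *J. Comput. System Sci.* **110**, 22–36.
17. Long, P. M. (2001). On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses. *Proc. 14th Conf. Computational Learning Theory*, 289–302.
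18. Rudelson, M., and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* **164**, 603–648.
19. Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13**, 145–147.
20. Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning* **5**, 197–227.
21. Schmidt, J. P., Siegel, A., and Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* **8**, 223–250.
22. Talagrand, M. (2010). Are many small sets explicitly small? *Proc. 42nd ACM Symp. Theory of Computing*, 13–36.
23. Zou, L.-Y. (2026). The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946.
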